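# The Truncated Moment Problem beyond Flatness via Hyponormality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank criteria used to extract a measure from the complex moment hierarchy require a flat moment matrix. We remove this requirement. If jointly hyponormal data has rank increment $\Delta=\operatorname{rank}M_d-\operatorname{rank}M_{d-1}\ge1$, then it is the sum of the moments of a finitely atomic measure and of data in at most $3\Delta-1$ variables. The atoms occur, with the same weights, in every representing measure, and they can be computed by linear algebra. The bound $3\Delta-1$ is optimal. For Hankel data we also give a rank condition under which positivity implies that a unique representing measure exists. In $n\ge4$ variables this condition allows $\Delta$ to be of order $d^{n-1}$.

## 1. Introduction

Suppose that a real-valued polynomial in $z$ and $\bar z$ is to be minimized over a set $K\subset\mathbb C^n$ defined by polynomial inequalities. The relaxation of order $d\ge1$ in the complex moment hierarchy [10, 11] returns a Hermitian matrix $M_d(y)=(y_{\alpha,\beta})_{|\alpha|,|\beta|\le d}$. The relaxation is exact if some positive measure $\mu$ on $K$ satisfies
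$$
y_{\alpha,\beta}=\int\bar z^\alpha z^\beta\,d\mu,\qquad|\alpha|,|\beta|\le d,\tag{1.1}
$$
and the atoms of $\mu$ are then global minimizers. A positive measure satisfying (1.1) is called a *representing measure*.

Josz [9] bases an extraction algorithm on two theorems. The first [9, Theorem 4.1], obtained with Molzahn, assumes a ball constraint. It produces an atomic measure from positivity, joint hyponormality and the flatness condition
$$\operatorname{rank}M_d(y)=\operatorname{rank}M_{d-d_K}(y),$$
where $d_K\ge1$ depends on the constraints. The second [9, Theorem 4.2] drops hyponormality for Toeplitz and Hankel data. Its Hankel case is the flat extension theorem of Curto and Fialkow [5].

Later work has weakened the hypotheses other than flatness. Starting from the version in [11], where $d_K\ge2$, Wang and Magron [19] test hyponormality one variable at a time. They also dispense with it for real data of rank two on a sphere. Wang [18, Theorem 3.8] needs no ball constraint. In all these results the *rank increment*
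$$\Delta=\operatorname{rank}M_d(y)-\operatorname{rank}M_{d-1}(y)$$
is zero. Here we determine what positivity and hyponormality imply when $\Delta$ is arbitrary.

Section 2 lists the results. Section 3 studies hyponormal families of rectangular matrices, and Section 4 proves the two main theorems. Section 5 turns the proofs into an algorithm. Section 6 gives examples, one of which proves optimality, and Section 7 concludes.

## 2. Contributions

1. We prove that hyponormal data with increment $\Delta\ge1$ splits into atoms and a remainder on an affine subspace of dimension at most $3\Delta-1$ (Theorem 4.1). Every representing measure contains these atoms. The moment problem in $n$ variables is therefore equivalent to one in at most $3\Delta-1$ variables. For $\Delta=0$ there is no remainder.
2. We show that $3\Delta-1$ is optimal for all $\Delta\ge1$ and $d\ge3$ (Example 6.1).
3. We deduce an existence and uniqueness criterion for complex data that is not flat (Corollary 4.2).
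4. For Hankel data we replace flatness by a weaker rank condition (Theorem 4.3). It allows increments far larger than $n$ (Example 6.3).
5. We compute the atoms with one linear system and one diagonalization, whatever the value of $\Delta$ (Section 5).

## 3. Joint hyponormality

All spaces in this section have finite dimension. Inner products are conjugate-linear in the first argument.

Operators $T_1,\dots,T_n$ are jointly hyponormal when the block matrix $(T_j^*T_i)_{0\le i,j\le n}$, with $T_0=I$, is positive semidefinite. Equivalently, it has the form $(S_i^*S_j)$. Without flatness the shifts map a smaller space into a larger one, so we need a rectangular version of this notion.

Let $A,B$ be complex vector spaces and $H,H'$ Hilbert spaces. A *hyponormal pair* consists of linear maps $T_a:B\to H$ and $S_a:B\to H'$, respectively linear and conjugate-linear in $a\in A$, whose ranges span $H$ and $H'$ and which satisfy
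$$
\langle T_ab,T_{a'}b'\rangle=\langle S_{a'}b,S_ab'\rangle\qquad(a,a'\in A,\ b,b'\in B).\tag{3.1}
$$
Its *width* is $\dim\{T_a:a\in A\}$. Its *gap* is $\dim H-\max_a\operatorname{rank}T_a$.

For subspaces $A_1\subset A$ and $B_1\subset B$, let $T_{A_1}B_1$ be the span of the vectors $T_ab$ with $a\in A_1$, $b\in B_1$. Restriction to $A_1\times B_1$ gives a hyponormal pair with spaces $T_{A_1}B_1$ and $S_{A_1}B_1$. Since $\|T_ab\|=\|S_ab\|$, the common kernel of the $T_a$ can always be factored out of $B$.

Let $\mathcal L$ be the real vector space of Hermitian operators $P\oplus P'$ on $H\oplus H'$ such that
$$
\langle T_ab,PT_{a'}b'\rangle=\langle S_{a'}b,P'S_ab'\rangle\qquad\text{for all }a,a',b,b'.\tag{3.2}
$$
It contains the identity.

In quantum information, (3.1) describes a state with positive partial transpose; see [3] for the link with moment problems. Gap zero is treated by Horodecki, Lewenstein, Vidal and Cirac [8]. The closest result to Proposition 3.3 below is due to Chen and Đoković [4, Theorem 43], who split a product state off an entangled state of gap one whose local ranks exceed three. The space $\mathcal L$ appears in the extremality test of [16]. Lemma 3.1 follows Moore's argument for flat bilinear forms [17], and the case $m=1$ in Lemma 3.2 is a reduction of the type used in [14].

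**Lemma 3.1.** *(i) If $T_ab=0$, then $T_Ab\perp T_aB$. (ii) If $T_a$ has maximal rank, then $\ker T_a$ is the common kernel of the family.*

*Proof.* If $T_ab=0$, then $S_ab=0$, so $\langle T_{a'}b,T_ab'\rangle=\langle S_ab,S_{a'}b'\rangle=0$. If the rank of $T_a$ is maximal, Lemma A.1 also gives $T_Ab\subset T_aB$. Hence $T_Ab=0$. ∎

**Lemma 3.2.** *If a hyponormal pair has gap $\Delta$, there is a subspace $A_0\subset A$ of codimension at most $2\Delta$ such that the restriction to $A_0\times B$ has gap zero.*

*Proof.* We use induction on $\dim H$, the case $H=0$ being trivial. Factor out the common kernel, so that $\Delta=\dim H-\dim B$.

Among the subspaces $\{a:T_ab=0\}$ with $b\ne0$, choose one of largest dimension. Call it $A_1$ and let $m\ge1$ be its codimension. Put
$$B_1=\{b:T_{A_1}b=0\},\qquad H_1=T_AB_1.$$
By maximality, the bilinear map $A/A_1\times B_1\to H_1$ has no zero divisors. Lemma B.1 gives $\dim H_1\ge m+\dim B_1-1$. Lemma 3.1(i) gives $H_1\perp T_{A_1}B$.

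Suppose that $m\ge2$. By Lemma 3.1(ii), the maximal rank on $A_1\times B$ is $\dim B-\dim B_1$. This restriction therefore has gap at most $\Delta-m+1$. Induction provides $A_0\subset A_1$ of codimension at most $m+2(\Delta-m+1)\le2\Delta$ in $A$.

Suppose that $m=1$, and write $A=A_1\oplus\mathbb Ca_1$. Then $T_{a_1}$ maps $B_1$ bijectively onto $H_1$. With $B_2=\{b:T_{a_1}b\perp H_1\}$, we get $B=B_1\oplus B_2$ and an orthogonal sum $H=H_1\oplus T_AB_2$. The restriction to $A\times B_2$ has gap $\Delta$, and induction provides a subspace $A_0$ for it. A generic $a\in A_0$ satisfies both $T_aB_2=T_{A_0}B_2$ and $T_aB_1=T_{A_0}B_1$. So the gap on $A_0\times B$ is zero. ∎

**Proposition 3.3.** *Suppose that a hyponormal pair has gap $\Delta$ and width greater than $3\Delta$. Then there are a nonzero subspace $J\subset H$, an isometry $e\mapsto e'$ of $J$ into $H'$, and a linear form $\xi$ on $A$ with the following properties.*

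*(a) For each $e\in J$ there is a linear form $\psi$ on $B$ such that $\langle e,T_ab\rangle=\xi(a)\psi(b)$ and $\langle e',S_ab\rangle=\overline{\xi(a)}\psi(b)$.*

*(b) If $P\oplus P'\in\mathcal L$ and $e\in J$, then $Pe\in J$ and $P'e'=(Pe)'$.*

*Proof.* Factor out the common kernel. Then $T_a$ is injective for generic $a$, and $\dim H=\dim B+\Delta$.

*Step 1: a block decomposition.* Take $A_0$ from Lemma 3.2, and $a_0\in A_0$ with $T_{a_0}B=T_{A_0}B=:H_0$. Put $B_0=\ker T_{a_0}$ and $\hat b=T_{a_0}b$. By (3.1), the map $\hat b\mapsto S_{a_0}b$ is an isometry. We use it to regard $H_0$ as a subspace of $H'$ too, and write
$$H=H_0\oplus R,\qquad H'=H_0\oplus R',\qquad\dim R=\Delta+\dim B_0.$$

Lemma 3.1(i) gives $T_AB_0\perp H_0$. So the $H_0$-component of $T_ab$ equals $X_a\hat b$ for some operator $X_a$ on $H_0$. By (3.1), the $H_0$-component of $S_ab$ is $X_a^*\hat b$. Thus
$$T_ab=X_a\hat b\oplus U_ab,\qquad S_ab=X_a^*\hat b\oplus U'_ab,$$
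where the vectors $U_ab$ span $R$ and the vectors $U'_ab$ span $R'$. Identity (3.1) becomes
$$
\langle\hat b,[X_a^*,X_{a'}]\hat b'\rangle=\langle U'_{a'}b,U'_ab'\rangle-\langle U_ab,U_{a'}b'\rangle.\tag{3.3}
$$

Let $a\in A_0$. Then $U_a=0$, so $[X_a^*,X_a]\succeq0$. This commutator has trace zero, hence it vanishes, and $U'_a=0$. Now (3.3) shows that $X_a^*$ commutes with $X_{a'}$ for all $a'\in A$. The same holds for $X_a$, which is normal and hence a polynomial in $X_a^*$.

It follows that $H_0=\bigoplus_cH_c$ is the orthogonal sum of the joint eigenspaces of the $X_a$, $a\in A_0$. Every $X_a$, $a\in A$, is block diagonal for this sum. The joint eigenvalues are distinct linear forms $\lambda_c$ on $A_0$ with $\lambda_c(a_0)=1$, so no two are proportional.

The maps $T_a$, $a\in A_0$, form a space of dimension greater than $3\Delta-2\Delta$, and each is determined by the numbers $\lambda_c(a)$. Hence there are more than $\Delta$ blocks.

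*Step 2: at most $\Delta$ blocks are defective.* Let $b_c$ be the $H_c$-component of $\hat b$, and let $B^c=\{b:b_c=0\}$. We distinguish two kinds of defective blocks.

- A block $c$ is *of the first kind* if some nonzero $u_c\in R$ is orthogonal to $U_AB^c$.
- A block $c$ that is not of the first kind is *of the second kind* if some $X_a|_{H_c}$ is not normal, or if some nonzero $v_c\in R'$ is orthogonal to $U'_AB^c$.

Let $s_1$ and $s_2$ be the numbers of these blocks.

The vectors $u_c$ are linearly independent. Indeed, suppose that $u_c$ is a combination of the others. Any $b$ with $\hat b\in H_c$ lies in $B^{c'}$ for all $c'\ne c$, so $u_c\perp U_Ab$. These vectors $b$ and $B^c$ span $B$. Hence $u_c\perp R$, a contradiction.

For blocks of the second kind, set $v_c=0$ when no nonzero choice exists, and scale so that $\sum_c\|v_c\|^2\le1$. Since $\langle v_c,U'_ab\rangle$ depends on $b$ only through $b_c$, the formula
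$$G_c^a(b_c)=\langle b_c,[X_a^*,X_a]b_c\rangle-|\langle v_c,U'_ab\rangle|^2$$
defines a Hermitian form on $H_c$ with nonpositive trace. It is nonzero for some $a$: if $v_c\ne0$ its trace is sometimes negative, and if $v_c=0$ some commutator is nonzero.

These forms depend polynomially on the real coordinates of $a$. We can therefore fix $a$ such that all of them are nonzero and $T_a$ is injective. Choose $x_c\in H_c$ with $G_c^a(x_c)<0$, and let
$$W=\{b:\hat b\in\operatorname{span}(x_c:c\text{ of the second kind})\}.$$
Then $\dim W=\dim B_0+s_2$. If $b\in W$ and $U_ab=0$, then (3.3) gives
$$\sum_cG_c^a(b_c)=\|U'_ab\|^2-\sum_c|\langle v_c,U'_ab\rangle|^2\ge0.$$
This forces $\hat b=0$, so $T_ab=0$ and $b=0$. Thus $U_a$ is injective on $W$. Moreover, $U_aW$ is orthogonal to every $u_c$. Therefore
$$\dim B_0+s_2+s_1\le\dim R=\dim B_0+\Delta.$$

*Step 3: a block of neither kind.* By Steps 1 and 2, such a block $c$ exists. Let $P\oplus P'\in\mathcal L$ and $x=\hat b\in H_c$.

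Suppose that $\hat b'\in H_{c'}$ with $c'\ne c$. Choose $a\in A_0$ with $\lambda_c(a)=1$ and $\lambda_{c'}(a)=0$. Then $T_ab=x$ and $S_ab'=0$, so (3.2) gives $Px\perp T_Ab'$. For $b'\in B_0$ the same argument works with $a=a_0$. Hence $Px\perp T_AB^c$.

Write $Px=h\oplus u$ with $h\in H_0$ and $u\in R$. Orthogonality to $T_{a_0}B^c$ gives $h\in H_c$. Since the $X_a$ are block diagonal, we then get $u\perp U_AB^c$, so $u=0$. Thus $PH_c\subset H_c$. Exchanging the roles of $T$ and $S$ gives $P'H_c\subset H_c$.

Now apply (3.2) with $\hat b,\hat b'\in H_c$. The choice $a=a'=a_0$ gives $P=P'$ on $H_c$. The choice $a=a_0$, with $a'$ arbitrary, then gives $PX_{a'}=X_{a'}P$ on $H_c$.

All the operators $X_a|_{H_c}$ are normal. By polarization $[X_a^*,X_{a'}]=0$ on $H_c$, so they commute. Let $J\subset H_c$ be a joint eigenspace, with eigenvalue $\xi(a)$, and let $e'$ be the copy of $e$ in $H'$. Then (a) holds with $\psi(b)=\langle e,\hat b\rangle$, and (b) follows from the previous paragraph. ∎

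## 4. Truncated moment problem

For real data, several results go beyond the usual flatness condition. Laurent and Mourrain [15] allow flatness with respect to other sets of monomials. Curto and Yoo [6] and the recent paper [20] treat classes of bivariate data under additional consistency conditions. Kang and Yang [12] start from a measure with generic atoms and recover it from a face of the pseudo-moment cone. The theorems below do not presuppose a measure, and the first involves no genericity.

Let $V_{k,l}$ be the span of the monomials $\bar z^\alpha z^\beta$ with $|\alpha|\le k$ and $|\beta|\le l$. Define $L_y$ on $V_{d,d}$ by $L_y(\bar z^\alpha z^\beta)=y_{\alpha,\beta}$. For $k+l\le d$, let $M_{k,l}(y)$ be the matrix of the form
$$\langle f,h\rangle=L_y(\bar fh)\qquad\text{on }V_{k,l}.$$
Thus $M_{0,d}=M_d$. The inequality $M_{1,d-1}\succeq0$ is joint hyponormality of the data, written for all variables at once. If a representing measure exists, every $M_{k,l}$ is positive semidefinite.

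We say that $y$ is *carried* by an affine subspace $\Lambda\subset\mathbb C^n$ if $L_y(ah)=0$ for all $h\in V_{d,d-1}$ and all $a\in V_{0,1}$ vanishing on $\Lambda$. In affine coordinates where $\Lambda=\mathbb C^m\times\{0\}$, this means that all moments involving $z_{m+1},\dots,z_n$ vanish. So $y$ is data in $m$ variables.

The setting of the introduction is the case $k=0$ of the next theorem.

**Theorem 4.1.** *Let $k+l=d-1$. Let $y$ be Hermitian data such that*
$$
M_{k,l+1}(y)\succeq0,\qquad M_{k+1,l}(y)\succeq0.\tag{4.1}
$$
*Put $r=\operatorname{rank}M_{k,l+1}(y)$ and $\Delta=r-\operatorname{rank}M_{k,l}(y)$. Then there are distinct points $p_1,\dots,p_s\in\mathbb C^n$, weights $w_j>0$ and data $y^0$ such that*
$$y_{\alpha,\beta}=\sum_{j=1}^sw_j\bar p_j^{\,\alpha}p_j^{\,\beta}+y^0_{\alpha,\beta}$$
*and the following hold.*

1. *The data $y^0$ satisfies (4.1), and $\operatorname{rank}M_{k,l+1}(y^0)=r-s$.*
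2. *If $\Delta=0$, then $y^0=0$. If $\Delta\ge1$, then $y^0$ is carried by an affine subspace $\Lambda$ of dimension at most $3\Delta-1$.*
3. *The representing measures of $y$ are exactly the measures $\sum_jw_j\delta_{p_j}+\nu$, where $\nu$ represents $y^0$.*

*In particular, $y$ has a representing measure on $K$ if and only if all $p_j$ lie in $K$ and, when $\Delta\ge1$, the data $y^0$ has a representing measure on $K\cap\Lambda$.*

*Proof.* Let $A=V_{0,1}$ and $B=V_{k,l}$. Let $H$ and $H'$ be the quotients of $V_{k,l+1}$ and $V_{k+1,l}$ by their null vectors. The maps $T_ab=ab$ and $S_ab=\bar ab$ form a hyponormal pair, since both sides of (3.1) equal $L_y(\bar a\bar ba'b')$. The subspace
$$F=H\ominus T_1B$$
has dimension $\Delta$.

*Step 1: rank-one elements of $\mathcal L$.* Suppose that $ee^*\oplus e'e'^*\in\mathcal L$ with $e,e'\ne0$. This means that
$$\overline{\langle e,ab\rangle}\,\langle e,a'b'\rangle=\overline{\langle e',\bar a'b\rangle}\,\langle e',\bar ab'\rangle.$$
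Fixing $a,b$ with $\langle e,ab\rangle\ne0$ shows that $\langle e,a'b'\rangle$ is a product of two linear forms. Substituting back, and multiplying $e'$ by a scalar of modulus one, we obtain
$$\langle e,ab\rangle=\xi(a)\psi(b),\qquad\langle e',\bar ab\rangle=\overline{\xi(a)}\psi(b).$$

Put $z_0=1$ and $\xi_i=\xi(z_i)$. For $0\le i,j\le n$, commutativity of multiplication gives
$$\xi_i\psi(z_jq)=\xi_j\psi(z_iq)\quad(q\in V_{k,l-1}),\qquad\bar\xi_i\psi(\bar z_jq)=\bar\xi_j\psi(\bar z_iq)\quad(q\in V_{k-1,l}),$$
where a space with a negative index is zero. Choose $i$ with $\xi_i\neq0$, and replace the factors of a monomial by $z_i$ or $\bar z_i$ one at a time. This gives a constant $\kappa$ such that
$$\psi(\bar z_{i_1}\cdots\bar z_{i_k}z_{j_1}\cdots z_{j_l})=\kappa\,\bar\xi_{i_1}\cdots\bar\xi_{i_k}\xi_{j_1}\cdots\xi_{j_l}$$
for all indices in $\{0,\dots,n\}$. In particular, $\xi$ determines $e$ up to a scalar.

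If $\xi_0=0$, then $e\in F$, and we call the element *infinite*. Otherwise we call it *finite*, normalize $\xi_0=1$, and put $p=(\xi_1,\dots,\xi_n)$. Then
$$
\langle e,h\rangle=\kappa h(p)\quad(h\in V_{k,l+1}),\qquad\langle e',h\rangle=\kappa h(p)\quad(h\in V_{k+1,l}).\tag{4.2}
$$

*Step 2: the decomposition.* Call $E=ee^*\oplus e'e'^*\in\mathcal L$ *isolated* if $e,e'$ are unit vectors and $ZE\in\mathbb RE$ for all $Z\in\mathcal L$. If $E$ and $\tilde E$ are isolated, then $\tilde EE$ is $0$ or $E$, and in the second case $\tilde E=E$. So the isolated elements are mutually orthogonal projections $E_1,\dots,E_t$. Number them so that $E_1,\dots,E_s$ are the finite ones.

Let $Q\oplus Q'=I-\sum_{j\le t}E_j$. This projection lies in $\mathcal L$, so $(QT,Q'S)$ is a hyponormal pair on $QH$ and $Q'H'$. Its space $\mathcal L_0$ consists of the elements of $\mathcal L$ supported on $QH\oplus Q'H'$. By the definition of isolated elements,
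$$
\mathcal L=\mathbb RE_1\oplus\dots\oplus\mathbb RE_t\oplus\mathcal L_0.\tag{4.3}
$$

For $j\le s$, take $p_j$ and $\kappa_j$ from (4.2), and put $w_j=|\kappa_j|^2$. The points are distinct because the $e_j$ are orthogonal. Define $y^0$ by subtraction. By (4.2),
$$L_{y^0}(\bar fh)=\langle f,Q^0h\rangle\quad\text{on }V_{k,l+1},\qquad Q^0=I-\sum_{j\le s}e_je_j^*,$$
and likewise on $V_{k+1,l}$. This proves the first assertion.

*Step 3: the dimension bound.* Let $\Delta_0$ be the gap of $(QT,Q'S)$. We claim that the width of this pair is at most $3\Delta_0$. Otherwise Proposition 3.3 gives a subspace $J\subset QH$. By (a), every nonzero $e\in J$ yields an element $ee^*\oplus e'e'^*$ of $\mathcal L$, always with the same $\xi$. Step 1 shows that $\dim J=1$. By (b) and (4.3), a unit vector of $J$ gives a further isolated element, a contradiction.

The space $F$ contains $e_{s+1},\dots,e_t$, which are orthogonal to $QH$. Hence
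$$
\Delta_0\le\dim QH-\operatorname{rank}QT_1=\dim(QH\cap F)\le\Delta-(t-s).\tag{4.4}
$$
Let $N=\{a\in A:Q^0T_a=0\}$. Each infinite element imposes one linear condition on $a$, so
$$
\operatorname{codim}N\le3\Delta_0+(t-s)\le3\Delta-2(t-s).\tag{4.5}
$$
If $\Delta=0$, then $N=A$. Thus $Q^0=0$ and $y^0=0$.

Let $\Delta\ge1$. If $\operatorname{codim}N=3\Delta$, then $t=s$ and (4.4) consists of equalities. So $QT_1$ has maximal rank in a nonzero family, and $1\notin N$. In every case, therefore, $N$ has a subspace $N'$ with $1\notin N'$ and of codimension at most $3\Delta$ in $A$.

The common zeros of $N'$ form an affine subspace $\Lambda$ of dimension at most $3\Delta-1$, and $N'$ is the space of affine functions vanishing on it. For $a\in N'$, $f\in V_{k,l+1}$ and $b\in B$, we have $L_{y^0}(a\bar fb)=0$. The products $\bar fb$ span $V_{d,d-1}$, so $y^0$ is carried by $\Lambda$. Any measure representing $y^0$ is supported on $\Lambda$, because $L_{y^0}(|a|^2)=0$ for $a\in N'$.

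*Step 4: every representing measure contains the atoms.* Let $\mu$ represent $y$. Then $H$ and $H'$ embed in $L^2(\mu)$. For a Borel set $\Omega$, the compressions of multiplication by $1_\Omega$ to $H$ and $H'$ satisfy (3.2).

Fix $j\le s$, and let $f$ be a polynomial in the class $e_j$. Since $E_j$ is isolated, $e_j$ is an eigenvector of the compression to $H$, with eigenvalue $\int_\Omega|f|^2d\mu$. So (4.2) gives
$$\int_\Omega\bar fh\,d\mu=\kappa_jh(p_j)\int_\Omega|f|^2d\mu\qquad(h\in V_{k,l+1}).$$
As $\Omega$ is arbitrary, $h=\kappa_jh(p_j)f$ almost everywhere on $\{f\ne0\}$. Taking $h=1,z_1,\dots,z_n$ shows that $\kappa_jf=1$ and $z=p_j$ almost everywhere on this set. Since $\int|f|^2d\mu=1$, we get $\mu(\{p_j\})=w_j$.

Thus $\mu-\sum_jw_j\delta_{p_j}$ is a positive measure representing $y^0$. The converse is clear. ∎

For $u\in F$, define the *number of variables* of $u$ as the rank of the bilinear form $(a,b)\mapsto\langle u,ab\rangle$ on $V_{0,1}\times V_{k,l}$. When $k=0$, the space $F$ corresponds to the column space of the generalized Schur complement of $M_{d-1}$ in $M_d$. For a vector $(u_\alpha)_{|\alpha|=d}$ in that space, the number of variables is the rank of $(u_{\beta+\epsilon_i})_{i\le n,\,|\beta|=d-1}$, where $\epsilon_i$ is the $i$th unit multi-index.

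**Corollary 4.2.** *Assume (4.1). If every nonzero $u\in F$ has at least $3\Delta$ variables, then $y$ has exactly one representing measure, and this measure has $r$ atoms.*

*Proof.* Suppose that $y^0\ne0$. By (4.5), either $t>s$ or $\Delta_0\ge1$. In both cases, using (4.4) in the second, $Q^0H\cap F$ contains a nonzero vector $u$. The form $\langle u,ab\rangle$ vanishes for $a\in N'+\mathbb C1$. So $u$ has at most $3\Delta-1$ variables, a contradiction. Hence $y^0=0$, and Theorem 4.1 gives the result. ∎

For instance, increment one is as good as flatness whenever the vector spanning $F$ has three or more variables.

We turn to real Hankel data, $y_{\alpha,\beta}=y_{\alpha+\beta}\in\mathbb R$. Here $L_y$ is a functional on real polynomials of degree at most $2d$. For an affine function $\ell$, let
$$W(\ell)=\big(L_y(\ell\,x^{\alpha+\beta})\big)_{|\alpha|\le d,\ |\beta|\le d-1}.$$
If $M_d(y)\succeq0$ has rank $r$, flatness means that $\operatorname{rank}W(1)=r$. This implies condition (4.6) below for any choice of the forms.

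**Theorem 4.3.** *Let $y$ be real Hankel data with $M_d(y)\succeq0$ of rank $r$. Suppose that some real linear forms $\ell_1,\dots,\ell_4$ satisfy*
$$
\operatorname{rank}\begin{pmatrix}W(\ell_1)&W(1)&0&0&0\\W(\ell_2)&0&W(1)&0&0\\W(\ell_3)&0&0&W(1)&0\\W(\ell_4)&0&0&0&W(1)\end{pmatrix}=4r.\tag{4.6}
$$
*Then $y$ has exactly one representing measure on $\mathbb R^n$, and this measure has $r$ atoms.*

The proof extends the shifts to commuting matrices. Such extensions are used for cubature in [7], and Koiran [13] studies their uniqueness and computation. What we show is that under (4.6) they always exist. The argument is modeled on Allendoerfer's theorem that, for submanifolds of type number at least four, the Gauss equation implies the Codazzi and Ricci equations [1].

*Proof.* Let $H$ be $\mathbb R[x]_d$ modulo null vectors, $H_-$ the image of $\mathbb R[x]_{d-1}$, and $\Pi$ the orthogonal projection onto $F=H\ominus H_-$. Condition (4.6) says that
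$$\mathbb R[x]_{d-1}\to F^4,\qquad q\mapsto(\Pi\ell_1q,\dots,\Pi\ell_4q)$$
is onto. The case $F=0$ is the flat extension theorem [5], so let $F\ne0$. Then the $\ell_i$ are independent and $n\ge4$. Surjectivity is a Zariski open condition on the forms. After a generic linear change of variables, it holds for any four distinct coordinates.

*Step 1: the shifts are well defined.* Let $q\in\mathbb R[x]_{d-1}$ be null. For $q'\in\mathbb R[x]_{d-1}$ we have $\langle x_iq,q'\rangle=\langle q,x_iq'\rangle=0$, so $x_iq\in F$ for every $i$. Take $j\ne i$, and choose $q'$ with $\Pi x_iq'=0$ and $\Pi x_jq'=x_iq$. Then
$$\|x_iq\|^2=\langle x_iq,x_jq'\rangle=\langle x_jq,x_iq'\rangle=0.$$
So multiplication by $x_i$ defines a map $\binom{X_i}{U_i}:H_-\to H_-\oplus F$. The Hankel property gives
$$
X_i^T=X_i,\qquad[X_i,X_j]=U_j^TU_i-U_i^TU_j.\tag{4.7}
$$
Stacking any four distinct $U_i$ gives a surjection onto $F^4$.

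*Step 2: the missing blocks.* Put $C_{ij}=U_iX_j-U_jX_i$. For distinct $i,j,m$, insert (4.7) into the Jacobi identity for $X_i,X_j,X_m$. The result is
$$
\sum_{\rm cyc}\big(U_m^TC_{ij}+C_{ij}^TU_m\big)=0,\tag{4.8}
$$
where the sum runs over the cyclic permutations of $(i,j,m)$.

If $U_iv=U_jv=U_mv=0$, then $\sum_{\rm cyc}U_m^TC_{ij}v=0$. The transposed stack is injective, so $C_{ij}v=0$. Hence $C_{ij}$ is a combination of $U_i,U_j,U_m$ with left coefficients in $\operatorname{End}F$.

The same is true with a fourth index in place of $m$. Since the stack of four is onto, the coefficient of $U_m$ is zero. So there are unique $G_{ij}\in\operatorname{End}F$ with
$$C_{ij}=G_{ij}U_i-G_{ji}U_j.$$
Substitute this into (4.8). By surjectivity, the coefficient between $U_m^T$ and $U_i$ must vanish, which gives $G_{ij}=G_{mj}^T$. At least three indices differ from $j$. It follows that $G_{ij}=:D_j$ is symmetric and independent of $i$. Thus
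$$
U_iX_j-U_jX_i=D_jU_i-D_iU_j.\tag{4.9}
$$

*Step 3: existence.* Define symmetric operators on $H$ by
$$N_i=\begin{pmatrix}X_i&U_i^T\\U_i&D_i\end{pmatrix}.$$
By (4.7) and (4.9), only the lower right block $\Omega_{ij}$ of $[N_i,N_j]$ can be nonzero. The lower left block of the Jacobi identity for $N_i,N_j,N_m$ reads $\sum_{\rm cyc}\Omega_{ij}U_m=0$. Surjectivity gives $\Omega_{ij}=0$, so the $N_i$ commute.

Let $e_1,\dots,e_r$ be an orthonormal basis of joint eigenvectors, with joint eigenvalues $p_1,\dots,p_r\in\mathbb R^n$. Since $N^\alpha1=x^\alpha$ in $H$ for $|\alpha|\le d$, the measure
$$\sum_{j=1}^r\langle e_j,1\rangle^2\delta_{p_j}$$
represents $y$. As $M_d(y)$ has rank $r$, all weights are positive and the evaluations at the $p_j$ are independent on $\mathbb R[x]_d$.

*Step 4: uniqueness.* Let $p$ lie in the support of a representing measure. Null polynomials vanish at $p$, so evaluation at $p$ is given by a nonzero vector $v\in H$. The vectors $v_i=(N_i-x_i(p))v$ are orthogonal to $H_-$. By commutativity,
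$$(N_j-x_j(p))v_i=(N_i-x_i(p))v_j.$$
Projecting onto $H_-$ gives $U_j^Tv_i=U_i^Tv_j$, so all $v_i$ vanish. Hence $p$ is one of the $p_j$. The independence of the evaluations determines the weights. ∎

## 5. Algorithm

**Input:** data $y$ and integers $k,l$ as in Theorem 4.1.

**Output:** the points $p_j$, the weights $w_j$ and the remainder $y^0$.

1. Write the two matrices in (4.1) as Gram matrices. This gives orthonormal coordinates on $H$ and $H'$.
2. Compute a basis of $\mathcal L$ by solving (3.2), with $a,a',b,b'$ running over monomials.
3. Diagonalize a Gaussian random element of $\mathcal L$. Keep those spectral projections $ee^*\oplus e'e'^*$ that are isolated.
4. For each of them with $\langle e,1\rangle\ne0$, return the point $(\langle e,z_i\rangle/\langle e,1\rangle)_{i\le n}$ and the weight $|\langle e,1\rangle|^2$.
5. Subtract the moments of these atoms from $y$.

Consider the coordinates of the random element along $E_1,\dots,E_t$ in (4.3). Almost surely they differ from one another and from the eigenvalues of the $\mathcal L_0$-component. So in exact arithmetic, step 3 finds every $E_j$ with probability one.

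In the setting of Theorem 4.3, one can instead solve the linear equations (4.9) and diagonalize the $N_i$ as in [9].

## 6. Examples

**Example 6.1 (the bound $3\Delta-1$ is optimal).** Let $d\ge3$. We begin in the plane, with a Cayley–Bacharach construction of the kind used by Blekherman [2]. On $\Gamma=\{0,1,2\}\times\{0,\dots,d-1\}$, put $c_{(i,j)}=(-1)^{i+j}\binom2i\binom{d-1}j$ and
$$L(f)=\sum_{\gamma\in\Gamma\setminus\{0\}}c_\gamma^2f(\gamma)-\frac{f(0)}{3d-1}.$$

The restrictions to $\Gamma$ of the polynomials of degree at most $t$ have the basis $x_1^ix_2^j$, with $(i,j)\in\Gamma$ and $i+j\le t$. Their dimension is $3d-1$ for $t=d$ and $3d-3$ for $t=d-1$. For $t=d$ they form the hyperplane $\sum_\gamma c_\gamma f(\gamma)=0$, since this sum is a finite difference of order $d+1$. On this hyperplane,
$$L(f^2)=\sum_{\gamma\ne0}\big(c_\gamma f(\gamma)\big)^2-\frac1{3d-1}\Big(\sum_{\gamma\ne0}c_\gamma f(\gamma)\Big)^2\ge0.$$
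Equality holds exactly for the multiples of the function $f_*$ given by $f_*(0)=1-3d$ and $f_*(\gamma)=1/c_\gamma$ for $\gamma\ne0$.

Since $\sum_\gamma c_\gamma\gamma_1f_*(\gamma)>0$, the function $f_*$ is not the restriction of a polynomial of degree below $d$. Therefore
$$M_d\succeq0,\qquad\operatorname{rank}M_d=3d-2,\qquad\operatorname{rank}M_{d-1}=3d-3,\qquad M_1\succ0.$$
The null polynomials include $x_1(x_1-1)(x_1-2)$, $\prod_{j=0}^{d-1}(x_2-j)$ and an extension of $f_*$. These have no common complex zero.

Now split the $3\Delta$ barycentric coordinates of $\mathbb R^{3\Delta-1}$ into $\Delta$ triples. Each triple defines a plane, on which the other coordinates vanish. Let $y$ be the sum of copies of $L$ on these planes.

A polynomial of degree at most $t\ge1$ on one plane can be written as a form of degree $t$ in its triple, and this form vanishes on the other planes. So the ranks add, the increment is $\Delta$, and $M_1(y)\succ0$. Products of coordinates from different triples are null. Hence the null polynomials of $y$ again have no common complex zero.

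Being Hankel, $y$ satisfies (4.1) with the same $\Delta$ for every $k$. An atom that can be subtracted while preserving (4.1) must be a common zero of the null polynomials. (For $k\ge1$ it must be real, because $z_i-\bar z_i$ is null.) So no atom can be subtracted, and $y^0=y$. Since $M_1(y)\succ0$, no proper affine subspace of $\mathbb C^{3\Delta-1}$ carries $y$.

**Example 6.2 (complex data that is not flat).** Let $d=2$, $k=0$ and $1\le\Delta\le(n+1)/4$. Take a measure with $r=n+1+\Delta$ atoms, any $n+1$ of which are affinely independent. Products of two affine functions separate each atom from the others, so the increment is $\Delta$.

A nonzero $u\in F$ acts as a combination of $m$ point evaluations with nonzero coefficients, where $n+2\le m\le r$. By Sylvester's rank inequality, $u$ has at least $2(n+1)-m\ge3\Delta$ variables. So Corollary 4.2 applies.

Other values of $k$ reach many more atoms. For generic atoms with $r\le\binom{n+k}n\binom{n+l}n$, both ranks in Theorem 4.1 equal $r$, and the algorithm returns the whole measure. With $n$ fixed and $k=\lfloor(d-1)/2\rfloor$, this bound has order $d^{2n}$. Flatness of $M_d$ allows only $O(d^n)$ atoms.

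**Example 6.3 (Hankel data with a large increment).** Let $n,d\ge4$ and $\Delta\le\frac14\binom{n+d-5}{n-1}$. There are $\binom{n+d-5}{n-1}$ multi-indices with $|\alpha|=d$ and $\alpha_1,\dots,\alpha_4\ge1$. So we can choose a set $\mathcal A$ of $\Delta$ of them on which $\alpha_1+2\alpha_2+3\alpha_3$ is constant modulo $4$. Place positive masses at the points of
$$\Gamma=\{\gamma\in\mathbb N^n:|\gamma|\le d-1\}\cup\mathcal A.$$

The polynomial $\prod_i\binom{x_i}{\alpha_i}$ is nonzero at $\gamma\in\mathbb N^n$ exactly when $\gamma\ge\alpha$. Hence $r=|\Gamma|$, the monomials $x^\alpha$ with $\alpha\in\mathcal A$ give a basis of $H/H_-$, and the other monomials of degree $d$ lie in $H_-$.

For $\alpha\in\mathcal A$ and $i,j\le4$, the congruence shows that $\alpha-\epsilon_i+\epsilon_j\in\mathcal A$ only if $i=j$. With $\ell_i=x_i$, the monomials $x^{\alpha-\epsilon_i}$ are therefore mapped to a basis of $F^4$, and (4.6) holds.

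Equivalently, the tuples $(x_iq+q_i)_{i\le4}$ with $q,q_i\in\mathbb R[x]_{d-1}$ take arbitrary values on the atoms. This is a Zariski open condition on the atoms. So (4.6) holds for generic measures with $\binom{n+d-1}n+\Delta$ atoms.

Conversely, (4.6) forces $\Delta\le\frac14\binom{n+d-2}{n-1}$, because the $U_i$ vanish on polynomials of degree at most $d-2$. The ratio of the two bounds tends to one as $d\to\infty$.

## 7. Conclusion

Flatness is the first case of a general statement: the rank increment of hyponormal data bounds the number of variables in which the moment problem remains to be solved. The optimal bound is $3\Delta-1$, which is a reduction whenever $\Delta\le n/3$. For Hankel data, condition (4.6) gives existence for much larger increments. We do not know whether three forms suffice in (4.6), or whether Theorem 4.3 has an analogue for general complex data.

## Appendix A. First Lemma

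**Lemma A.1.** *Let $T_a$ have maximal rank in a linear family of maps. If $T_ab=0$, then $T_{a'}b$ lies in the range of $T_a$ for every $a'$.*

*Proof.* Let $T_ab_1,\dots,T_ab_m$ be a basis of the range, and suppose that $T_{a'}b$ lies outside it. For small $\varepsilon\ne0$, the vectors $T_{a+\varepsilon a'}b_i$ and $\varepsilon^{-1}T_{a+\varepsilon a'}b=T_{a'}b$ are independent. This contradicts maximality. ∎

## Appendix B. Second Lemma

**Lemma B.1** (Hopf). *Let $m,m'\ge1$. If a bilinear map $\mathbb C^m\times\mathbb C^{m'}\to\mathbb C^h$ is nonzero on every pair of nonzero vectors, then $h\ge m+m'-1$.*

*Proof.* The components of the map define $h$ linear equations with no common solution on the Segre variety $\mathbb P^{m-1}\times\mathbb P^{m'-1}$. This variety has dimension $m+m'-2$, so it meets every linear subspace of codimension at most $m+m'-2$. ∎
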